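\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{The}{Theorem}[section]
\newtheorem{cor}[The]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[The]{Remark}
\newtheorem{ex}[The]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[A short proof of two-sided eigenvalue bounds]{A short proof of
two-sided bounds on all eigenvalues of preconditioned diffusion and
elasticity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bounds on every eigenvalue of a finite element diffusion or elasticity
matrix, preconditioned by a matrix of the same operator with other data,
were derived from the Courant--Fischer theorem by M.~Ladeck\'y,
I.~Pultarov\'a and J.~Zeman, Applications of Mathematics 66 (2021), 21--42.
We give a simpler proof of these bounds under the same assumptions: the
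tensor data are symmetric, bounded and uniformly positive definite, the two
Robin coefficients are nonnegative and comparable, and both problems use one
conforming finite element space. We restrict the gradients (or strains) of
the discrete eigenfunctions to a level set of the data. Apart from the
spectral theorem, the proof needs only the fact that $k$ vectors in a space
of dimension less than $k$ are linearly dependent. A single argument covers
diffusion, elasticity, and the singular Neumann and periodic problems.
\end{abstract}

\maketitle

\section{Introduction}

In 2009, Nielsen, Tveito, and Hackbusch~\cite{NTH} found that the values of
a continuous scalar diffusion coefficient belong to the spectrum of the
diffusion operator preconditioned by the Laplacian. A discrete counterpart
followed in 2019, when Gergelits, Mardal, Nielsen, and Strako\v s~\cite{G}
matched the eigenvalues of the preconditioned matrix with the ranges of the
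coefficient over the supports of the finite element (FE) basis functions.
Their proof combines matrix perturbation theory with Hall's theorem.
Ladeck\'y, Pultarov\'a, and Zeman~\cite{LPZ} then treated tensor data, mixed
boundary conditions and elasticity. They attached a lower and an upper
number, computed from the local data, to each basis function. Using the
Courant--Fischer theorem, they showed that these numbers, once sorted,
enclose the sorted eigenvalues. An algebraic version for matrices assembled
from local contributions was developed in~\cite{PL}. The shortest proof known
to us is that of Gaynutdinova et al.~\cite[Lemma~2.3]{GLPVZ}, which also
applies the Courant--Fischer theorem to a chain of coordinate subspaces.

This paper gives a simpler proof of the main results of~\cite{LPZ}, with
their assumptions unchanged. We fix a level $t$ and look at the discrete
eigenfunctions only on the set where the smallest eigenvalue of the
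preconditioned material data is less than~$t$. If fewer than $k$ basis
functions are active on this set, then the gradient of some nontrivial
combination of the first $k$ eigenfunctions vanishes there. The energy of
this combination shows that the $k$th eigenvalue is at least~$t$. No min-max
theorem, Rayleigh quotient or chain of subspaces is needed, and singular
matrices require no separate argument.

The idea of testing with functions that vanish where the data are
unfavorable comes from~\cite{LPZ}. Counting dimensions against a span of
eigenvectors is classical, and it also underlies the usual proofs of the
Courant--Fischer theorem and of Sylvester's law of inertia; see,
e.g.,~\cite[Chapter~4]{HJ}. Our contribution is to make this count directly
on a level set of the data, after which the other steps can be dropped.

Bounds on individual eigenvalues are of interest because the convergence of
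the conjugate gradient method reflects the whole spectrum and not just its
endpoints; see~\cite{LS} and~\cite[Section~2]{G}. Numerical illustrations of
the bounds proved here can be found in~\cite{LPZ}.

The paper is arranged as follows. The second section writes the diffusion
and elasticity problems in a common form, and the third describes their
discretization. The fourth section contains the theorem and its proof, its
specialization to the two equations, and a comparison with the earlier
proofs. A brief conclusion closes the paper.

\section{Diffusion and elasticity problems}\label{sec2}

Let $\Omega\subset\mathbb{R}^d$, $d=2$ or $3$, be a bounded polygonal or
polyhedral domain. Right-hand sides do not affect the eigenvalues, so we
describe only the bilinear forms. A tilde marks the data of the
preconditioning problem. The tensor data $\bm A,\widetilde{\bm A},\bm C,
\widetilde{\bm C}$ below are assumed to be measurable, symmetric,
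essentially bounded and uniformly positive definite.

For the {\it diffusion equation}, $\partial\Omega$ is split into a Dirichlet
part $\partial\Omega_1$ and a Robin part $\partial\Omega_2$, and
\begin{equation*}
(u,v)_A=\int_\Omega\nabla v\cdot\bm A\nabla u\,{\rm d}\bm x
+\int_{\partial\Omega_2}g_3uv\,{\rm d}S
\end{equation*}
for $u,v\in H^1(\Omega)$ vanishing on $\partial\Omega_1$. As in~\cite{LPZ},
the Robin coefficients $g_3,\widetilde g_3\in L^\infty(\partial\Omega_2)$
satisfy $0\le c_g\widetilde g_3\le g_3\le C_g\widetilde g_3$ with constants
$0<c_g\le C_g<\infty$. Thus both are positive on
$\Gamma=\{\bm x\in\partial\Omega_2;\ g_3(\bm x)\ne0\}$, and both vanish on
the rest of $\partial\Omega_2$. For periodic boundary conditions, $u$ and
$v$ are periodic and $\Gamma=\emptyset$.

For the {\it elasticity equation} with homogeneous Dirichlet boundary
conditions,
\begin{equation*}
(\bm u,\bm v)_C=\int_\Omega\bm{\partial v}\cdot\bm C\,\bm{\partial u}\,
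{\rm d}\bm x,\qquad \bm u,\bm v\in H^1_0(\Omega)^d.
\end{equation*}
Here the strain vector $\bm{\partial u}$ has the components
$\partial u_i/\partial x_i$ and
$\partial u_i/\partial x_l+\partial u_l/\partial x_i$, $i<l$.

Both forms can be written as
\begin{equation}\label{form}
(u,v)_M=\int_X Dv\cdot\bm M\,Du\,{\rm d}\mu ,
\end{equation}
where $X=\Omega\cup\Gamma$ for diffusion, $X=\Omega$ for elasticity, and
\begin{equation*}
\begin{array}{l|cccc}
 & Du & \bm M & \widetilde{\bm M} & {\rm d}\mu\\ \hline
\text{diffusion, in }\Omega & \nabla u & \bm A &
 \widetilde{\bm A}\rule{0pt}{13pt} & {\rm d}\bm x\\
\text{diffusion, on }\Gamma & u & g_3 & \widetilde g_3 & {\rm d}S\\
\text{elasticity} & \bm{\partial u} & \bm C & \widetilde{\bm C} &
 {\rm d}\bm x
\end{array}
\end{equation*}
The preconditioning form $(u,v)_{\widetilde M}$ is~\eqref{form} with
$\widetilde{\bm M}$ in place of $\bm M$. The matrices $\bm M(\bm x)$ and
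$\widetilde{\bm M}(\bm x)$, of order one on $\Gamma$, are symmetric and
positive definite almost everywhere (a.e.) in $X$. Null sets and essential
extremes always refer to~$\mu$.

\section{Discretization and preconditioning}\label{sec3}

Both problems are discretized with the same continuous conforming FE basis
functions $\varphi_1,\dots,\varphi_N$, and all integrals are exact. The basis
$\psi_1,\dots,\psi_n$ of the discrete space consists of the $n=N$ functions
$\varphi_l$ for diffusion. For elasticity it consists of the $n=dN$ products
of the $\varphi_l$ with the coordinate vectors of $\mathbb{R}^d$. The patch
$\mathcal P_j$ is the smallest union of closed elements containing the
support of $\psi_j$, so that
\begin{equation}\label{local}
D\psi_j=0\quad\text{a.e. in }X\setminus\mathcal P_j .
\end{equation}

The stiffness and preconditioning matrices are
$\mathsf M_{ij}=(\psi_j,\psi_i)_M$ and
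$\widetilde{\mathsf M}_{ij}=(\psi_j,\psi_i)_{\widetilde M}$. They are
symmetric and positive semi-definite. They have the same null space, formed
by the coefficient vectors of the FE functions with $Du=0$ a.e. Let $z$ be
its dimension. If $z>0$, we restrict both matrices to its orthogonal
complement, where they are positive definite. We denote the eigenvalues of
$\widetilde{\mathsf M}^{-1}\mathsf M$ by
\begin{equation*}
0<\lambda_1\le\dots\le\lambda_{n-z}.
\end{equation*}
The spectral theorem for the symmetric matrix
$\widetilde{\mathsf M}^{-1/2}\mathsf M\widetilde{\mathsf M}^{-1/2}$ provides
FE functions $u_1,\dots,u_{n-z}$ with
$(u_i,u_l)_{\widetilde M}=\delta_{il}$ and $(u_i,u_l)_M=\lambda_i\delta_{il}$.
Hence, for every real $t$ and every $u=\sum_i c_iu_i$,
\begin{equation}\label{energy}
\int_X Du\cdot(\bm M-t\widetilde{\bm M})\,Du\,{\rm d}\mu
=\sum_i(\lambda_i-t)\,c_i^2 .
\end{equation}

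\section{Bounds on eigenvalues of preconditioned problems}

We state and prove the bounds once, in the common notation, and then read
off the results of~\cite{LPZ} for the two equations.

Let $\alpha^{\min}(\bm x)$ and $\alpha^{\max}(\bm x)$ be the extreme
eigenvalues of $\widetilde{\bm M}^{-1}(\bm x)\bm M(\bm x)$. Thus
$\bm M-t\widetilde{\bm M}$ is positive semi-definite where
$\alpha^{\min}\ge t$, and negative semi-definite where $\alpha^{\max}\le t$.
Set
\begin{equation}\label{bounds}
\lambda^{\rm L}_j=\essinf_{X\cap\mathcal P_j}\alpha^{\min},\qquad
\lambda^{\rm U}_j=\esssup_{X\cap\mathcal P_j}\alpha^{\max},\qquad
j=1,\dots,n,
\end{equation}
and choose permutations $r$ and $s$ with
$\lambda^{\rm L}_{r(1)}\le\dots\le\lambda^{\rm L}_{r(n)}$ and
$\lambda^{\rm U}_{s(1)}\le\dots\le\lambda^{\rm U}_{s(n)}$.

\begin{The}\label{main}
Under the assumptions of Sections~\ref{sec2} and~\ref{sec3},
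\begin{equation*}
\lambda^{\rm L}_{r(k)}\le\lambda_k\le\lambda^{\rm U}_{s(k+z)},\qquad
k=1,\dots,n-z.
\end{equation*}
\end{The}

\begin{proof}
Let $t=\lambda^{\rm L}_{r(k)}$ and
$\mathcal S=\{\bm x\in X;\ \alpha^{\min}(\bm x)<t\}$. By~\eqref{local}
and~\eqref{bounds}, $D\psi_j=0$ a.e.\ on $\mathcal S$ unless
$\lambda^{\rm L}_j<t$, and this inequality holds for at most $k-1$
indices~$j$. On $\mathcal S$, the $k$ functions $Du_1,\dots,Du_k$ are
therefore combinations of at most $k-1$ functions, so they are linearly
dependent. Take $u=\sum_{i\le k}c_iu_i$ with $\sum_i c_i^2=1$ and $Du=0$
a.e.\ on $\mathcal S$. The integrand in~\eqref{energy} is zero on
$\mathcal S$ and nonnegative elsewhere, whence
\begin{equation*}
0\le\sum_{i\le k}(\lambda_i-t)\,c_i^2\le\lambda_k-t .
\end{equation*}

For the upper bound, let $t=\lambda^{\rm U}_{s(k+z)}$ and
$\mathcal S=\{\bm x\in X;\ \alpha^{\max}(\bm x)>t\}$. At most $n-z-k$
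indices satisfy $\lambda^{\rm U}_j>t$, so $Du_k,\dots,Du_{n-z}$ are linearly
dependent on $\mathcal S$. For the resulting normalized combination the
integrand is nonpositive, and
$0\ge\sum_{i\ge k}(\lambda_i-t)\,c_i^2\ge\lambda_k-t$.
\end{proof}

\subsection{Diffusion equation}

Here $\mathsf M$ and $\widetilde{\mathsf M}$ are the matrices $\mathsf A$ and
$\widetilde{\mathsf A}$ of~\cite{LPZ}, and
$\alpha^{\min}=\alpha^{\max}=g_3/\widetilde g_3$ on $\Gamma$. In~\cite{LPZ}
the extremes are taken first over each element and its Robin faces, with
$\partial\Omega_2$ understood to consist of faces of the mesh, and then over
the elements of a patch. This gives exactly the numbers~\eqref{bounds}. If
$\partial\Omega_1$ has positive measure, then $Du=0$ forces $u$ to be
constant and hence zero. Thus $z=0$, and we obtain~\cite[Theorem~4.2]{LPZ}.

\begin{cor}
If $\partial\Omega_1$ has positive $(d-1)$-dimensional measure, then the
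eigenvalues of $\widetilde{\mathsf A}^{-1}\mathsf A$ satisfy
$\lambda^{\rm L}_{r(k)}\le\lambda_k\le\lambda^{\rm U}_{s(k)}$ for
$k=1,\dots,N$.
\end{cor}

With Neumann or periodic conditions on all of $\partial\Omega$, and an FE
space containing the constants, we have $z=1$. Theorem~\ref{main} then reads
\begin{equation*}
\lambda^{\rm L}_{r(k)}\le\lambda_k\le\lambda^{\rm U}_{s(k+1)},\qquad
k=1,\dots,N-1.
\end{equation*}
These are the bounds of~\cite[Section~4.1]{LPZ} for singular problems. There
the zero eigenvalue is counted as the first one, so our $\lambda_k$ is
called $\lambda_{k+1}$.

\subsection{Elasticity equation}

Now $\mathsf M$ and $\widetilde{\mathsf M}$ are the matrices $\mathsf C$ and
$\widetilde{\mathsf C}$ of~\cite{LPZ}. Each $\varphi_l$ gives rise to $d$
basis functions with the same patch. The lists~\eqref{bounds} therefore
contain the extreme eigenvalues of $\widetilde{\bm C}^{-1}\bm C$ over each
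of the $N$ patches, repeated $d$ times. A displacement with zero strain is a
rigid motion, and it is zero if it vanishes on $\partial\Omega$. Thus $z=0$,
and we obtain~\cite[Theorem~4.5]{LPZ}.

\begin{cor}
For elasticity with homogeneous Dirichlet boundary conditions, the
eigenvalues of $\widetilde{\mathsf C}^{-1}\mathsf C$ satisfy
$\lambda^{\rm L}_{r(k)}\le\lambda_k\le\lambda^{\rm U}_{s(k)}$ for
$k=1,\dots,dN$.
\end{cor}

\subsection{General remarks}

The proofs in~\cite{LPZ} and~\cite{GLPVZ} are already short, and ours
belongs to the same circle of ideas, so we say precisely what is saved. They
invoke the Courant--Fischer theorem, delete the basis functions one after
another, and bound the Rayleigh quotient on each remaining subspace by local
quotients. Singular matrices need a further discussion, since the
denominator may vanish. Here the min-max theorem is replaced by one linear
dependence, and a single set $\mathcal S$ takes the place of the chain of
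subspaces. The estimate of quotients is reduced to the sign of an integrand.
The null space causes no difficulty, because $u$ is built from
$u_1,\dots,u_{n-z}$ from the start. The only theorem we use, the spectral
theorem, is also a prerequisite of the Courant--Fischer theorem.

The saving does not come from a narrower setting. In~\cite[Lemma~2.3]{GLPVZ},
the two matrices are sums of positive semi-definite local matrices
$\mathsf A_x$ and $\mathsf P_x$ with
$\ker\mathsf A_x=\ker\mathsf P_x$. Let $X$ be the set of indices of the
nonzero summands, with the counting measure. Let $D\mathsf v(x)$ be the
orthogonal projection of a vector $\mathsf v$ onto the common range of
$\mathsf A_x$ and $\mathsf P_x$, and let $\bm M(x)$ and
$\widetilde{\bm M}(x)$ be their restrictions to this range. Take the
coordinate vectors as the $\psi_j$, and let $\mathcal P_j$ consist of those
$x$ for which the $j$th row of $\mathsf A_x$ is nonzero. Then~\eqref{local}
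and~\eqref{energy} hold, and the proof of Theorem~\ref{main} gives that lemma
without change.

The proof also yields slightly more than the theorem states, since the
patches served only to bound a dimension.

\begin{remark}\label{rank}
Let $t$ be any real number and $\mathcal S=\{\alpha^{\min}<t\}$. Let $\rho$
be the dimension of the span of $D\psi_1,\dots,D\psi_n$ restricted to
$\mathcal S$, that is, the rank of the preconditioning matrix assembled over
$\mathcal S$ alone. If $\rho<k\le n-z$, then $Du_1,\dots,Du_k$ are linearly
dependent on $\mathcal S$, and the proof gives $\lambda_k\ge t$. So at most
$\rho$ eigenvalues are smaller than~$t$. Likewise, the number of eigenvalues
greater than $t$ is at most the corresponding rank for
$\{\alpha^{\max}>t\}$. Estimates of this kind are familiar from the theory
of low-rank perturbations.
\end{remark}

\begin{ex}
Consider diffusion with $d=2$, $\partial\Omega_1=\partial\Omega$, linear
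triangular elements and $\widetilde{\bm A}=\bm I$. Choose $q$ triangles
whose $3q$ vertices are distinct and lie inside $\Omega$. Put
$\bm A=\frac12\bm I$ on these triangles and $\bm A=\bm I$ elsewhere.
Theorem~\ref{main} shows that $\lambda_k=1$ for $k>3q$. For $t=1$ we have
$\rho=2q$, so Remark~\ref{rank} extends this to $k>2q$. That count is exact,
because $\widetilde{\mathsf A}-\mathsf A$ has rank $2q$.
\end{ex}

We do not reprove the one-to-one pairing between eigenvalues and unsorted
intervals established for scalar data in~\cite{G}. In its setting, that
pairing is a stronger statement than the sorted bounds;
see~\cite[Remark~2.5]{GLPVZ}.

\section{Conclusion}

We have proved the bounds of~\cite{LPZ}, under the original assumptions,
from the locality~\eqref{local} of the basis and the identity~\eqref{energy}.
The proof consists of one linear dependence on a level set of the data and
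one sign check. It applies at once to the diffusion problem with Dirichlet,
Robin, Neumann or periodic boundary conditions and to the elasticity problem
with Dirichlet boundary conditions.

\end{document}
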